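# A note on the collapsibility of the efficient frontier of strictly quasiconcave polyhedral sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine which spaces are closed efficient frontiers of strictly quasiconcave sets, when the set is a finite union of polytopes and the ordering cone is Paretian. We prove that such a frontier is always collapsible, with no convexity assumption. The same holds for extended sequentially strictly quasiconcave unions of polytopes, whose frontier is automatically closed. Conversely, every collapsible polyhedron is obtained with a suitable number of criteria. These two incomparable conditions for connectedness therefore produce the same polyhedra, up to piecewise linear homeomorphism.

## 1 Introduction

Generalized concavity restricts the topology of the efficient frontier. For compact sets, Hu and Sun [8] proved that strict quasiconcavity gives a connected frontier, provided that the frontier is closed. Benoist [4] replaced closedness by a sequential form of strict quasiconcavity. He later obtained contractibility for simply shaded sets [5], extending the convex case treated by Peleg [10]. Cambini and Marchi [6] generalized both connectedness theorems and showed that neither generalization contains the other.

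Their separating examples are unions of segments and triangles. This suggests a question: *do the two conditions allow frontiers of different shapes, and which shapes occur?*

We answer it for finite unions of polytopes and Paretian cones. Up to piecewise linear (PL) homeomorphism, and with the number of criteria left free, each condition gives exactly the collapsible polyhedra. Collapsibility is strictly stronger than contractibility, as the dunce hat shows [14].

The main result is that the frontiers are collapsible. The closest results we know concern convex or star-shaped objects. Balla, Joswig and Weis [3] prove that tight spans of regular subdivisions are collapsible. Adiprasito and Benedetti [1] prove collapsibility of barycentric subdivisions of convex complexes, and of iterated ones for star-shaped complexes. We borrow from [1] the idea of sweeping a complex and working by induction in the links. Under the condition of Hu and Sun, however, the sweep can meet flat parts of the frontier from which no improving direction leaves. Removing these parts is the main difficulty.

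Section 2 gives the definitions and reduces the sequential condition to the closed case. Section 3 develops the combinatorial tools, and Section 4 proves collapsibility. Section 5 completes the classification with the converse, which is an easy consequence of van de Vel's work [13]. Section 6 gives an application to PL objective functions.

## 2 Definitions and preliminary results

Let $N=\{1,\dots,n\}$. As in [6], coordinates refer to a basis which generates the ordering cone, so the order is componentwise. We denote the efficient frontier by $Max(X)$. For $I\subseteq N$, we write $x_I$ for the projection of $x$ and $\mathbf 1_I$ for the indicator vector of $I$. An inequality $x_I>y_I$ is strict in every component.

A **polyhedral set** is a nonempty finite union of polytopes. A **semilinear set** is a finite Boolean combination of half-spaces. The frontier of a polyhedral set is semilinear, and hence polyhedral when it is closed.

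**Definition 2.1** A point $c$ is **between** $a$ and $b$ if $c_k>\min\{a_k,b_k\}$ whenever $a_k\ne b_k$, and $c_k\ge a_k$ whenever $a_k=b_k$. A set $X$ is:

(SQ) **strictly quasiconcave** if there is a further point of $X$ between any two distinct points of $X$;

(ESQ) **extended strictly quasiconcave** if there is a point of $X$ between any two distinct points of $Max(X)$;

(ESSQ) **extended sequentially strictly quasiconcave** if, for distinct $a,b\in Max(X)$, there are points of $X$ between $a$ and $b$ arbitrarily close to $a$.

Conditions (SQ) and (ESSQ) are those used in [6], and each implies (ESQ).

**Definition 2.2** An **elementary collapse** of a simplicial complex deletes a simplex that is properly contained in only one other simplex, together with that other simplex. A complex is **collapsible** if elementary collapses reduce it to a point. A compact polyhedron is collapsible if one of its triangulations is.

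For a set $Z$ and a point $y$ we put
$$U(y)=\{x: x\ge y\},\qquad U(y,S)=\{x\ge y: x_S>y_S\},$$
$$s_y(Z)=\{k\in N: x_k>y_k \text{ for some } x\in Z\cap U(y)\}.$$

**Property 2.1** *Let $X$ be polyhedral and (ESQ), and let $M=Max(X)$. If $M$ meets $U(y)$, then it meets $U(y,s_y(M))$.*

*Proof* Let $a,b\in M\cap U(y)$ be distinct. Take a point of $X$ between them, and then an efficient point dominating it. This point lies in $U(y)$ and exceeds $y$ in every component in which $a$ or $b$ does. Repeating the operation gives the result. □

**Property 2.2** *If $X$ is polyhedral and (ESSQ), then $M=Max(X)$ is closed.*

*Proof* Suppose that $p\in cl(M)\setminus M$. Since $M$ is semilinear, there is $v$ with $p+\lambda v\in M$ for all small $\lambda>0$. Choose $a\in M$ with $a\ge p$, and let $J=\{k:a_k=p_k\}$, so that $J\neq N$.

Near $a$, the set $X$ coincides with $a+\Gamma$, where $\Gamma$ is a finite union of polyhedral cones. Let $u$ maximize the sum of the components on the closed cone $\Gamma_J-\mathbb R^J_+$, subject to $\min\{v_J,0\}\le u\le v_J$. For small $\lambda$ there is $a'\in M$ with $(a'-a)_J\ge\lambda u$. It can be chosen close to $a$, because $X$ is compact and $a$ is efficient.

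If $u=v_J$, then $a'$ dominates $p+\lambda v$ and differs from it, which is impossible. Otherwise, (ESSQ) gives $c\in a+\Gamma$ between $a'$ and $p+\lambda v$. Then $\min\{(c-a)_J/\lambda,\,v_J\}$ is feasible and has a larger sum than $u$, again a contradiction. □

The next example, from [6, Example 4.4], shows the flat parts mentioned above.

**Example 2.1** The union of the segments from $(0,1,1)$ to $(0,0,2)$ and to $(2,2,0)$ is (SQ) and equals its frontier. The first criterion is not at its maximum at $(0,0,2)$, but it is constant near that point.

## 3 A combinatorial approach

We will need thresholds which remain arbitrarily close to given values even after a complex has been subdivided again. We therefore work over the ordered field $\mathbb F=\mathbb R(\varepsilon_1,\varepsilon_2,\dots)$, in which each $\varepsilon_r$ is positive and smaller than every positive element of $\mathbb R(\varepsilon_1,\dots,\varepsilon_{r-1})$.

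A real polyhedron is identified with the set of solutions of its inequalities over $\mathbb F$. Fourier–Motzkin elimination holds over any ordered field, and so do the elementary facts of linear programming. By this elimination, Property 2.1 and the incomparability of distinct efficient points remain true over $\mathbb F$.

An infinitesimal $\delta=\varepsilon_r$ is **fresh** if the objects fixed so far are defined over $\mathbb R(\varepsilon_1,\dots,\varepsilon_{r-1})$. A semilinear condition defined over this subfield holds at $\delta$ exactly when it holds at all small positive values. In particular, if a closed convex polyhedron $\sigma$ is defined over the subfield, then
$$\sigma\cap U(y+\delta\mathbf 1_S)\ne\emptyset\iff\sigma\cap U(y,S)\neq\emptyset,\tag{3.1}$$
$$\sigma\cap U(y-\delta\mathbf 1_S)\ne\emptyset\iff\sigma\cap U(y)\neq\emptyset.\tag{3.2}$$
This applies to every real polyhedron, including those chosen after $\delta$.

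Let $\mathcal T$ be a finite complex of nonempty *real* closed convex polyhedra, called cells and ordered by inclusion. The **carrier** of a point is the cell containing it in its relative interior. For a convex set $U\subseteq\mathbb F^n$, let $P(U)$ be the family of cells meeting $U$. Let $P^\circ(U)$ be the family of cells whose relative interior meets $U$. Every $\sigma\in P(U)$ has a largest face in $P^\circ(U)$, namely the smallest face containing $\sigma\cap U$. We denote it by $\rho_U(\sigma)$.

For $R\subseteq\mathcal T$, let $\Delta(R)$ be the simplicial complex of the nonempty chains of $R$. Let $R[\mathcal D]$ consist of those chains whose least element belongs to a family $\mathcal D$. When the cells are bounded, $\Delta(\mathcal T)$ is the barycentric subdivision of $\mathcal T$.

**Definition 3.1** A family of chains is **removable** if it can be split into a sequence of pairs $c\subset c'$, with $|c'|=|c|+1$, so that no member of a pair is contained in a member of a later pair. A family of cells $\mathcal D$ is **negligible in $U$** if $R[\mathcal D]$ is removable whenever $P^\circ(U)\subseteq R\subseteq\mathcal T$.

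Removability is the existence of a perfect acyclic matching in the sense of discrete Morse theory [7]. A complex collapses onto a subcomplex exactly when their difference is removable.

Concatenating the sequences of pairs gives the following **gluing rule**. Suppose that $\mathcal D$ is partitioned into families $\mathcal D_1,\dots,\mathcal D_r$, each negligible in a convex subset of $U$. If no cell of a later family is a face of a cell of an earlier one, then $\mathcal D$ is negligible in $U$.

**Lemma 3.1** *Let $\tau\in R$, let $\mathcal R$ be the family of cells containing $\tau$, and let $L\subseteq\mathcal R\setminus\{\tau\}$ be closed upwards. If $\Delta(L\cap R)$ is collapsible, then $R[\mathcal R\setminus L]$ is removable.*

*Proof* First pair each chain $c$ not containing $\tau$ with $c\cup\{\tau\}$, in order of decreasing size. The remaining chains are $\{\tau\}$ and the chains $\{\tau\}\cup c$ with $c\in\Delta(L\cap R)$. Pair the latter according to a collapse of $\Delta(L\cap R)$ onto a vertex $v$, and finish with $\{\tau\}\subset\{\tau,v\}$. □

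The next lemma is a relative form of the sweeping argument of [1].

**Lemma 3.2** *Let $\mathcal T$ subdivide $\mathcal T_0$, and let $A\subseteq B$ be convex. If every cell of $\mathcal T_0$ meeting $B$ also meets $A$, then $P(B)\setminus P(A)$ is negligible in $B$.*

*Proof* We use induction on $|P(B)|$. Taking convex hulls of one point from each cell met, we may assume that $A$ and $B$ are polytopes. Suppose that $P(B)\ne P(A)$. Among the points of $B$ lying in cells that miss $A$, choose a point $x$ nearest to $A$ in the $\ell^1$ norm.

Put $A_1=conv(A\cup\{x\})$. Every other point of $A_1$ is nearer to $A$. Hence $P(A_1)\setminus P(A)=\mathcal R\setminus L$, where $\mathcal R$ is the family of cells containing $x$ and $L=\mathcal R\cap P(A)$. It suffices to prove that this family is negligible in $B$, since we can then repeat the argument with $A_1$. The carrier of $x$ lies in $P^\circ(B)$. By Lemma 3.1, we need only show that $\Delta(L\cap R)$ is collapsible when $R\supseteq P^\circ(B)$.

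For each $\sigma\in\mathcal R$, retain only the inequalities which are active at $x$. The resulting real polyhedra $\sigma'$ form a complex $\mathcal T'$ isomorphic to $\mathcal R$. It subdivides the complex $\mathcal T_0'$ obtained in the same way from $\mathcal T_0$.

If $\sigma'$ meets $A$, then $\sigma$ meets $A_1\setminus\{x\}$, so $\sigma\in L$. The converse is clear. Similarly, if the relative interior of $\sigma'$ meets $A$, then $\sigma\in P^\circ(B)\subseteq R$.

By hypothesis, the carrier of $x$ in $\mathcal T_0$ contains some $a\in A$. This point belongs to all the cells of $\mathcal T_0'$. Since $|L|<|P(B)|$, the induction hypothesis applies to $\{a\}\subseteq A$ in $\mathcal T'$. Thus $\Delta(L\cap R)$ collapses onto the chains all of whose cells satisfy $a\in\sigma'$. These chains form a cone with apex the carrier of $a$ in $\mathcal T'$, and cones are collapsible. □

The last tool allows us to subtract one negligible family from another.

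**Lemma 3.3** *Let $U\subseteq C$ be convex, and let $\mathcal D\subseteq P(U)$ be partitioned into $\mathcal A$ and $\mathcal E$. Assume that:*

*(i) both $\mathcal D$ and $\mathcal A$ contain every face of their cells which meets $U$;*

*(ii) $\mathcal E\cap P^\circ(U)=\emptyset$;*

*(iii) $\mathcal D$ is negligible in $U$, and $\mathcal E$ is negligible in $C$.*

*Then $\mathcal A$ is negligible in $C$.*

*Proof* Let $R\supseteq P^\circ(C)$ and $\mathcal A^\circ=\mathcal A\cap P^\circ(U)$. We remove $R[\mathcal A]$ in three stages.

First consider the chains containing a cell of $\mathcal A\setminus\mathcal A^\circ$. Group them by their least such cell $\sigma$, in order of increasing dimension. The elements below $\sigma$ belong to $\mathcal A^\circ$, so they are faces of $\rho_U(\sigma)$. Within each group, pair the chains by inserting $\rho_U(\sigma)$, in order of decreasing size.

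Next consider the remaining chains which contain a cell of $\mathcal E$. They are exactly the unions $h\cup c$, with $c\in R[\mathcal E]$ and
$$h\in H(c):=\Delta\big(\{\alpha\in P^\circ(U):\alpha\subseteq\min c\}\big).$$
The complex $H(c)$ is a cone with apex $\rho_U(\min c)$. Take the pairs $c\subset c'$ of $R[\mathcal E]$ in their order. We have $H(c')\subseteq H(c)$, and we claim that $H(c)$ collapses onto $H(c')$.

If the apex of $H(c)$ lies in $H(c')$, the two complexes coincide. Otherwise $H(c)$ collapses onto the cone over $H(c')$ with that apex. This cone collapses onto its base, since the base is collapsible. This proves the claim.

Use this collapse to pair the chains $h\cup c$ with $h\notin H(c')$. Then pair $h\cup c$ with $h\cup c'$ for $h\in H(c')$, in order of decreasing size.

The chains left over form $R'[\mathcal D]$, where $R'=R\setminus(\mathcal D\setminus P^\circ(U))$. They are removable because $R'\supseteq P^\circ(U)$. No chain of one stage is contained in a chain of a later stage, so the proof is complete. □

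## 4 Collapsibility of closed efficient frontiers

Throughout this section, $X$ is polyhedral and (ESQ), and $M=Max(X)$ is closed.

### 4.1 Basic definitions

Fix a triangulation $\mathcal T_0$ of $M$, and let $\mathcal T$ range over its real polytopal subdivisions. A statement holds **for fine $\mathcal T$** if it holds for all subdivisions of some fixed subdivision.

All the families below are defined by conditions on a polytope which do not involve $\mathcal T$. Such a family has **depth at least $d$** if, for fine $\mathcal T$, all its cells have dimension at least $d$.

**Definition 4.1** For $y\in\mathbb F^n$ with $M\cap U(y)\ne\emptyset$ and for $S\subseteq s_y(M)$, the **class** $\mathcal S(y,S)$ is
$$\{\sigma\in P(U(y)): s_y(\sigma)=S\}.$$
It is **proper** if $S\neq s_y(M)$. Otherwise it is the **top class**, and it equals $P(U(y,S))$.

When gluing classes with the same $y$, we order them by increasing $|S|$.

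**Definition 4.2** A **corner** is a triple $(y,I,B)$ with the following properties:

- $\emptyset\ne I\subseteq s_y(M)$;
- $B\subseteq\mathbb F^I$ is convex and semilinear, and $B+\mathbb F_+^I\subseteq B$;
- $y_I$ is an extreme point of $B$.

We associate with it the convex sets
$$C=\{x:x_I\in B,\ x_{N\setminus I}\ge y_{N\setminus I}\},\qquad C^*=\{x\in C:x_I\ne y_I\}.$$

We prove four statements together, by descending induction on $d$. Each conclusion is understood for fine $\mathcal T$.

$(1_d)$ A proper class $\mathcal S(y,S)$ of depth at least $d$ is negligible in $U(y,S)$.

$(2_d)$ For any corner, if $P(C)\setminus P(C^*)$ has depth at least $d$, then it is negligible in $C$.

$(3_d)$ For any corner and any $S\subseteq s_y(M)\setminus I$, if $\mathcal S(y,S)\cap P(C^*)$ has depth at least $d$, then it is negligible in $C$.

$(4_d)$ If a top class $\mathcal S(y,S)$ with $S\neq\emptyset$ has depth at least $d$, then $\Delta(R\cap\mathcal S(y,S))$ is collapsible for every $R\supseteq P^\circ(U(y,S))$.

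All four are trivial for $d>n$. Each proof below uses finitely many auxiliary families, chosen independently of $\mathcal T$, so a common fine subdivision always exists.

### 4.2 The inductive steps

**Lemma 4.1** *$(1_d)$ implies $(4_d)$.*

*Proof* By Property 2.1 there is $m\in M\cap U(y,S)$. Put $y^t=(1-t)y+tm$. Choose $0=t_0<\dots<t_r=1$ so as to include, for each cell of $\mathcal T_0$ meeting $U(y)$, the largest $t\le1$ for which it meets $U(y^t)$. Consider the sets
$$U(y^{t_0},S)\supseteq U(y^{t_1})\supseteq U(y^{t_1},S)\supseteq U(y^{t_2})\supseteq\dots\supseteq U(y^{t_r}).\tag{4.1}$$

Lemma 3.2 applies to each inclusion $U(y^{t_{i+1}})\subseteq U(y^{t_i},S)$. For $0<t<1$, the family $P(U(y^t))\setminus P(U(y^t,S))$ is a union of proper classes contained in $\mathcal S(y,S)$. These are negligible by $(1_d)$.

Hence our complex collapses onto $\Delta(R\cap P(U(m)))$. Since $m$ is efficient, this is a cone with apex the carrier of $m$. □

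**Lemma 4.2** *$(2_d)$ implies $(3_d)$.*

*Proof* Let $\mathcal E=\mathcal S(y,S)\cap P(C^*)$. With $\delta$ fresh, put
$$y'=y+\delta\mathbf 1_S,\qquad I'=s_y(M)\setminus S,\qquad B'=B\times\big(y_{I'\setminus I}+\mathbb F_+^{I'\setminus I}\big).$$
By Property 2.1 and (3.1), this is a corner, and $C'\subseteq C$. The cells of $\mathcal S(y,S)$ are those which meet $U(y')$ and miss $U(y')\cap C'^*$.

Such a cell $\sigma$ meets $C^*$ exactly when it meets $C'^*$. For one implication, move slightly from a point of $\sigma\cap U(y,S)$ towards a point of $\sigma\cap C^*$. For the other, a point of $\sigma\cap C'^*$ outside $C^*$ would contradict $s_y(\sigma)=S$. We now drop the primes.

For $Z\subseteq\mathbb F^I$, put $\widetilde Z=\{x:x_I\in Z,\ x_{N\setminus I}\ge y_{N\setminus I}\}$. For a cell $\sigma$, let $\hat\sigma$ be the projection to $\mathbb F^I$ of $\{x\in\sigma:x_{N\setminus I}\ge y_{N\setminus I}\}$. With $\eta$ fresh, let
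$$B_0=\Big\{u\ge y_I:\sum_{k\in I}(u_k-y_k)\ge\eta\Big\},\qquad B_\infty=\{u\in B\setminus\{y_I\}:u\ge y_I-\eta\mathbf 1\}.$$
By freshness and convexity, $\mathcal E=P(\widetilde B_\infty)\setminus P(\widetilde B_0)$.

Choose a point in each nonempty set $\hat\sigma\cap B_\infty$, for $\sigma\in\mathcal T_0$. Let $B^\sharp\subseteq B_\infty$ be the convex hull of $B_0$ and these points, plus $\mathbb F^I_+$. We construct closed convex polyhedra $B_0\subset B_1\subset\dots\subseteq B^\sharp$.

Given $B_l$, let $Z$ be the intersection of $B^\sharp$ with the union of the sets $\hat\sigma$, $\sigma\in\mathcal T_0$, which miss $B_l$. If $Z\neq\emptyset$, choose $p\in Z$ nearest to $B_l$ in the $\ell^1$ norm, with largest sum of components among the nearest points. Put
$$B_{l+1}=conv(B_l\cup\{p\})+\mathbb F^I_+ .$$
The distance to $B_l$ is convex and nonincreasing in each component, so $Z\cap B_{l+1}=\{p\}$. Also, $p$ is extreme in $B_{l+1}$, since $p\notin B_l$. Each step reaches a new cell of $\mathcal T_0$, so the construction stops at some $B_r$.

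Lemma 3.2 applies to the inclusions $\widetilde B_l\subseteq(B_{l+1}\setminus\{p\})^\sim$ and $\widetilde B_r\subseteq\widetilde B_\infty$. Each remaining difference is the family $P(C)\setminus P(C^*)$ of the triple $((p,y_{N\setminus I}),I,B_{l+1})$, and is contained in $\mathcal E$. By $(2_d)$ and gluing, it suffices to check that this triple is a corner.

Take $m\in M\cap U(y,I)$, defined without $\eta$, and let $p\in\hat\sigma$, where $\hat\sigma$ misses $B_0$. Suppose that $p_k\ge m_k$ for some $k\in I$. The polytope $\hat\sigma\cap\{u_k\ge m_k\}$ then contains $p\ge y_I-\eta\mathbf 1$. By (3.2) it contains a point $u\ge y_I$. This point lies in $B_0$, a contradiction. Hence $m_I>p$, as required. □

**Lemma 4.3** *$(1_d)$ and $(3_{d+1})$ imply $(2_d)$.*

*Proof* The family $P(C)\setminus P(C^*)$ is the disjoint union of the families $\mathcal A=\mathcal S(y,S)\setminus P(C^*)$, for $S\subseteq s_y(M)\setminus I$. We treat one of them, and may assume that it contains a cell $\sigma_0$ of some subdivision. Put
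$$U=U(y,S),\qquad\mathcal D=\mathcal S(y,S),\qquad\mathcal E=\mathcal D\cap P(C^*).$$

Let $G$ be the real polyhedron of the points which agree outside $S$ with some point of $\sigma_0$. For fine $\mathcal T$, the set $M\cap G$ is a union of cells. Every $\tau\in\mathcal D\cap P^\circ(U)$ then lies in $G$, since its relative interior contains a point equal to $y$ outside $S$.

Suppose that such a $\tau$ contains $b\in C^*$. Take $b'\in\sigma_0$ equal to $b$ outside $S$. Moving slightly from a point of $\sigma_0\cap U$ towards $b'$ gives a point of $\sigma_0\cap C^*$, which is impossible. Thus $\mathcal E\cap P^\circ(U)=\emptyset$.

It follows that $\rho_U(\sigma)\in\mathcal A$ for every $\sigma\in\mathcal D$, and that this face is proper when $\sigma\in\mathcal E$. So $\mathcal D$ has depth at least $d$, and $\mathcal E$ has depth at least $d+1$. The conclusion follows from $(1_d)$, $(3_{d+1})$ and Lemma 3.3. □

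The next step is the one which removes the flat parts of the frontier.

**Lemma 4.4** *$(1_{d+1})$, $(3_{d+1})$ and $(4_{d+1})$ imply $(1_d)$.*

*Proof* We use induction on $|S|$. We may assume that $\mathcal S(y,S)$ contains a cell $\sigma_0$ of some subdivision. Then $S\ne\emptyset$, since otherwise $y\in M$ and the class would not be proper. Put
$$I=N\setminus S,\qquad F=\{x:x_I=y_I\},\qquad K=\{x:x_I\ge y_I\}\setminus F.$$
By convexity of the cells, $\mathcal S(y,S)=P(U(y,S))\setminus P(K)$.

The real polyhedron $(\sigma_0)_I\times\mathbb R^S$ contains $F$ and misses $K$. Consequently, for fine $\mathcal T$,
$$\text{a cell whose relative interior meets }F\text{ misses }K.\tag{4.2}$$

*Step 1: the direction of the sweep.* By Property 2.1 there is $m^0\in M\cap K$ with $m^0_S>y_S$. Let $\bar m$ maximize $\sum_{k\in S}x_k$ on $cl(M\cap K)$, subject to $x_S\ge m^0_S$. Since $M$ is closed, $\bar m\in M$. Put $y^t=(y_I,(1-t)y_S+t\bar m_S)$. As $\bar m$ is a limit of points of $M\cap K$,
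$$s_{y^t}(M)\supsetneq S\qquad(0\le t<1).\tag{4.3}$$
We claim that
$$M\cap F\cap U(y^1)\subseteq\{y^1\}.\tag{4.4}$$

Let $x$ belong to the left side. If $\bar m\in F$, then $\bar m=y^1\le x$, and efficiency gives $x=y^1$. If $\bar m\in K$, efficiency gives $x_S\ne\bar m_S$. Property 2.1 at $y^1$ then yields a point of $M\cap K$ with a larger sum than $\bar m$, which is impossible. This proves (4.4).

Choose $t_0,\dots,t_r$ and the sets (4.1) as in Lemma 4.1. For each of these sets $Z$, write $\mathcal L(Z)=P(Z)\setminus P(K)$. The difference
$$\mathcal L(U(y^{t_i},S))\setminus\mathcal L(U(y^{t_{i+1}}))$$
is negligible by Lemma 3.2. To see this, adjoin $K\cap U(y,S)$ to both sets. The unions are convex, because the complement of this set in $U(y,S)$ is a face. Two kinds of families remain.

*Step 2: the intermediate levels.* Let $z=y^{t_i}$ with $0<t_i<1$, and let $\mathcal A=\mathcal L(U(z))\setminus\mathcal L(U(z,S))$. Put
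$$\mathcal D=\bigcup_{S'\subsetneq S}\mathcal S(z,S'),\qquad\mathcal E=\mathcal D\cap P(K),$$
so that $\mathcal A=\mathcal D\setminus\mathcal E$. By (4.2), $\mathcal E$ is disjoint from $P^\circ(U(z))$.

Using $\rho_{U(z)}$ as in Lemma 4.3, we see that $\mathcal D$ has depth at least $d$ and $\mathcal E$ has depth at least $d+1$. By (4.3) and the induction on $|S|$, the family $\mathcal D$ is negligible in $U(z)$. By Lemma 3.3, it remains to prove that $\mathcal E$ is negligible in $U(y,S)$.

Let $I_1=I\cap s_z(M)$, which is nonempty by (4.3). With $\delta$ fresh, put $z^-=z-\delta\mathbf 1_S$, so that $U(z^-)\subseteq U(y,S)$. By (3.2), $P(U(z^-))=P(U(z))$. Every cell $\sigma$ of this family satisfies $s_{z^-}(\sigma)\supseteq S$, and it meets $K$ exactly when this inclusion is strict.

First consider the classes $\mathcal S(z^-,S\cup E)$ with $\emptyset\ne E\subseteq I\setminus I_1$. They are proper, since $I_1\subseteq s_{z^-}(M)$. A cell in one of them satisfies
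$$s_z(\sigma)\subseteq (S\cup E)\cap s_z(M)=S.$$
Equality is impossible, since the cell meets $K$. Hence these classes are contained in $\mathcal E$, and they are negligible by $(1_{d+1})$.

The other cells of $\mathcal E$ are the cells of $\mathcal D$ with $s_{z^-}(\sigma)\cap I_1\neq\emptyset$. None of them is a face of a cell just treated. Fix $S'\subsetneq S$ and put $J=S\setminus S'$. Consider the corner $(z,I_1\cup J,B)$ given by
$$B=\{u\ge z^-_{I_1\cup J}:\ u_{I_1}\ne z_{I_1}\ \text{ or }\ u_J\ge z_J\}.$$
Its set $C$ lies in $U(z^-)$.

A cell $\sigma\in\mathcal S(z,S')$ meets $C^*$ exactly when $s_{z^-}(\sigma)\cap I_1\ne\emptyset$. Indeed, a point $x\in\sigma\cap C^*$ with $x_{I_1}=z_{I_1}$ would contradict $s_z(\sigma)=S'$. Conversely, take $b\in\sigma\cap U(z^-)$ with $b_{I_1}\ne z_{I_1}$. Moving slightly from a point of $\sigma\cap U(z,S')$ towards $b$, we enter $C^*$.

The cells in question therefore form the families $\mathcal S(z,S')\cap P(C^*)$, which are negligible by $(3_{d+1})$. Gluing completes this step.

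*Step 3: the last level.* If $y^1\notin M$, then $\mathcal L(U(y^1))$ is empty by (4.4). Otherwise, $P(U(y^1))$ is the family $\mathcal R$ of cells containing $y^1$. By (4.2), the carrier $\tau$ of $y^1$ misses $K$, so it belongs to $\mathcal S(y,S)$. Hence $L=\mathcal R\cap P(K)$ has depth at least $d+1$.

With $\delta$ fresh, put $z=y^1-\delta\mathbf 1_S$. Then $L$ is the union of the classes $\mathcal S(z,S')$ with $S'\supsetneq S$. Since $\bar m\in cl(M\cap K)$, the top class is among them.

Let $R\supseteq P^\circ(U(y,S))$. By $(1_{d+1})$, the complex $\Delta(L\cap R)$ collapses onto its part in the top class. That part is collapsible by $(4_{d+1})$. Lemma 3.1 now shows that $\mathcal L(U(y^1))=\mathcal R\setminus L$ is negligible in $U(y,S)$.

Gluing the families in the order of (4.1) proves $(1_d)$. □

### 4.3 The main result

**Theorem 4.1** *Let $X$ be a polyhedral set satisfying (ESQ). If $Max(X)$ is closed, then it is a collapsible polyhedron.*

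*Proof* Assume the four statements for $d+1$. Lemma 4.4 gives $(1_d)$. Lemmas 4.3, 4.2 and 4.1 then give $(2_d)$, $(3_d)$ and $(4_d)$. So all four hold for $d=0$.

Choose $y$ strictly below every point of $M$, so that $\mathcal S(y,N)=\mathcal T$. By $(4_0)$, the barycentric subdivision $\Delta(\mathcal T)$ is collapsible for fine $\mathcal T$. □

Together with Property 2.2, this gives the following.

**Corollary 4.1** *The efficient frontier of a polyhedral (ESSQ) set is a collapsible polyhedron.*

Closedness cannot be omitted from Theorem 4.1, since the polyhedral (SQ) set of [6, Example 4.2] has a disconnected frontier. The next example shows that (ESQ) cannot be replaced by contractibility of all the sections of the frontier.

**Example 4.1** Realize a triangulation of the dunce hat as a subcomplex $X$ of the standard simplex. Then $X=Max(X)$. If $y\le0$, the section $X\cap U(y)$ is $X$. Otherwise it is empty or star-shaped about $y^+/\sum_k y_k^+$, where $y^+=\max\{y,0\}$. All nonempty sections are therefore contractible, but $X$ is not collapsible [14].

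## 5 The polyhedra which occur as frontiers

We now show that Theorem 4.1 cannot be improved. Van de Vel [13] proved that every collapsible compact polyhedron has a median, or equivalently CAT(0), cubical subdivision.

Let $\mathcal H$ be the finite set of half-spaces of such a cube complex, ordered by inclusion. Write $\bar h$ for the complement of $h$. By the standard description of these complexes [2, 11], the complex is isomorphic to
$$Q=\{x\in[0,1]^{\mathcal H}:\ x_h+x_{\bar h}=1,\ \text{ and }\ x_k=1\text{ whenever }x_h>0\text{ and }h\subsetneq k\}.$$
The computation below is essentially the injectivity of the $\ell^\infty$ metric of $Q$, an idea going back to Mai and Tang [9].

**Lemma 5.1** *The polyhedron $Q$ is PL homeomorphic to the efficient frontier of a convex polytope.*

*Proof* We may assume that $\mathcal H\ne\emptyset$. Define convex PL functions by
$$D_h(x)=\max\Big\{\sum_{i=0}^r(1-x_{h_i}):\ h=h_0\subsetneq\dots\subsetneq h_r\Big\}.$$
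On $Q$ we have $\min\{D_h,1\}=1-x_h$. Hence, for $x,x'\in Q$, the inequality $D(x')\le D(x)$ forces $x'\ge x$, and so $x'=x$.

Given $x\in conv(Q)$, let $\alpha_k$ be the maximum of $r+1-D_{h_0}(x)$ over the chains $h_0\subsetneq\dots\subsetneq h_r=k$. Then $\alpha_k\ge\alpha_h+1$ when $h\subsetneq k$.

Take two such chains, $h_0,\dots,h_r=k$ and $g_0,\dots,g_s=\bar k$. Joining the first to the complements of the second gives a chain with $r+s+1$ elements. Therefore $D_{h_0}(x)+D_{g_0}(x)\ge r+s+1$, which shows that $\alpha_k+\alpha_{\bar k}\le1$.

Let $c_k$ be the point of $[0,1]$ nearest to $(1+\alpha_k-\alpha_{\bar k})/2$. The preceding inequalities give $c\in Q$, and $c_k\ge\alpha_k$ whenever $c_k<1$. A nonzero chain sum for $D_h(c)$, cut at its last nonzero term $h_r$, is at most $r+1-c_{h_r}\le D_h(x)$. Thus $D(c)\le D(x)$.

By convexity of $D$, every point of the polytope $X=conv(-D(Q))$ is dominated by a point of $-D(Q)$. Hence $Max(X)=-D(Q)$, and $-D$ is the required homeomorphism. □

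**Theorem 5.1** *For a nonempty compact polyhedron $\Pi$, the following conditions are equivalent, the dimension of the space containing $X$ being unrestricted:*

*(i) $\Pi$ is PL homeomorphic to $Max(X)$ for a polyhedral (SQ) set $X$ with closed frontier;*

*(ii) $\Pi$ is PL homeomorphic to $Max(X)$ for a polyhedral (ESSQ) set $X$;*

*(iii) $\Pi$ is PL homeomorphic to $Max(X)$ for a convex polytope $X$;*

*(iv) $\Pi$ is collapsible.*

*Proof* Theorem 4.1 and Corollary 4.1 show that (i) and (ii) imply (iv). Van de Vel's theorem and Lemma 5.1 show that (iv) implies (iii). A convex polytope is (SQ) and (ESSQ), and its frontier is closed by Property 2.2. So (iii) implies (i) and (ii). □

## 6 Concluding remarks

These results apply to the maximization of a continuous PL function $f:D\to\mathbb R^n$ on a nonempty compact polyhedron $D$, since $f(D)$ is then polyhedral. Recall that a real function is *semistrictly quasiconcave* if, whenever its values at the endpoints of a segment differ, it exceeds the smaller one inside the segment.

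**Corollary 6.1** *For such a function $f$, the frontier $Max(f(D))$ is collapsible in each of the following cases:*

*(i) $f(D)$ is (ESQ) and its frontier is closed;*

*(ii) $D$ is convex and the components of $f$ are semistrictly quasiconcave.*

*In either case, if the frontier is a PL manifold, possibly with boundary, then it is a PL ball.*

*Proof* Case (i) is Theorem 4.1. In case (ii), the components are also quasiconcave by continuity, so the images of segments show that $f(D)$ is (ESSQ). Corollary 4.1 then applies. The last assertion is Whitehead's theorem that a collapsible PL manifold is a ball [12]. □

Our proof uses polyhedrality in an essential way. We do not know whether Theorem 4.1 extends to compact semialgebraic sets, which would cover closed frontiers of linear fractional problems on polytopes. We also do not know whether conditions (i)–(iii) of Theorem 5.1 remain equivalent when the number of criteria is fixed.

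## References

[1] Adiprasito, K. and Benedetti, B., Barycentric subdivisions of convex complexes are collapsible, *Discrete and Computational Geometry*, vol. 64, 2020; arXiv:1709.07930.

[2] Ardila, F., Owen, M. and Sullivant, S., Geodesics in CAT(0) cubical complexes, *Advances in Applied Mathematics*, vol. 48, pp. 142-163, 2012.

[3] Balla, G., Joswig, M. and Weis, L., Shellings of unbounded polyhedra, arXiv:2506.07241, 2025.

[4] Benoist, J., Connectedness of the efficient set for strictly quasiconcave sets, *Journal of Optimization Theory and Applications*, vol. 96, pp. 627-654, 1998.

[5] Benoist, J., Contractibility of efficient frontier of simply shaded sets, *Journal of Global Optimization*, vol. 25, pp. 321-335, 2003.

[6] Cambini, R. and Marchi, A., A note on the connectedness of the efficient frontier, Report n. 246, Dipartimento di Statistica e Matematica Applicata all'Economia, Università di Pisa, 2004.

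[7] Forman, R., Morse theory for cell complexes, *Advances in Mathematics*, vol. 134, pp. 90-145, 1998.

[8] Hu, Y.D. and Sun, E.J., Connectedness of the efficient set in strictly quasiconcave vector maximization, *Journal of Optimization Theory and Applications*, vol. 78, pp. 613-622, 1993.

[9] Mai, J.H. and Tang, Y., An injective metrization for collapsible polyhedra, *Proceedings of the American Mathematical Society*, vol. 88, pp. 333-337, 1983.

[10] Peleg, B., Topological properties of the efficient point set, *Proceedings of the American Mathematical Society*, vol. 35, pp. 531-536, 1972.

[11] Roller, M., Poc sets, median algebras and group actions, Habilitationsschrift, Universität Regensburg, 1998.

[12] Rourke, C.P. and Sanderson, B.J., *Introduction to Piecewise-Linear Topology*, Springer-Verlag, 1972.

[13] van de Vel, M., Collapsible polyhedra and median spaces, *Proceedings of the American Mathematical Society*, vol. 126, pp. 2811-2818, 1998.

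[14] Zeeman, E.C., On the dunce hat, *Topology*, vol. 2, pp. 341-358, 1964.
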